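# Two-stage stochastic matroid and spanning tree problems: golden-ratio hardness and a tight algorithm for sequential menus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escoffier, Gourvès, Monnot and Spanjaard gave an $r/(2r-1)$-approximation for two-stage stochastic maximization problems with $r$ scenarios, including matroid bases and spanning trees. They asked how far this ratio can be improved. Let $\gamma=(\sqrt5-1)/2\approx0.618$. We prove that for every $\varepsilon>0$ the ratio $\gamma+\varepsilon$ is **NP**-hard to achieve for binary matroids, even with a number of scenarios depending only on $\varepsilon$. The best previous bound was $4/5$.

We also show that $\gamma$ is the exact approximation threshold, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, when the first stage consists of *sequential menus*. In this version at most one element is taken from each menu, and no element is spanned by the earlier menus. The corresponding algorithm is randomized and works in every matroid. For spanning trees we prove hardness beyond $e/(e+1)\approx0.731$, and we show that no ratio above $1/\sqrt2$ can be guaranteed against the natural linear relaxation. All weights are nonnegative.

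*Key words:* Stochastic programming, Approximation algorithms, Hardness of approximation, Matroids, Maximum spanning tree

## 1 Introduction

In a two-stage selection problem, an element taken early earns a known reward, but it may prevent more profitable choices once the scenario is revealed. We study how well this tradeoff can be resolved in polynomial time when the constraint is a matroid.

An instance of **2-Stage max Base** consists of a matroid $M$ on a set $E$, nonnegative weight functions $w_0,\dots,w_r$, and scenario probabilities $p_1,\dots,p_r$. An independent set $F$ is chosen first and earns $w_0(F)$. Scenario $s$ then occurs with probability $p_s$, and $F$ is completed into a base, the added elements being paid according to $w_s$. We write $val(F)$ for the expected total reward under optimal completions, and $opt$ for its maximum. The restriction to graphic matroids is the problem **2-Stage max ST** of [1].

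In the **sequential version**, the input also contains disjoint sets $X_1,\dots,X_n\subseteq E$, called *menus*, such that

$$\text{no element of }X_i\text{ is spanned by }X_1\cup\dots\cup X_{i-1}. \tag{1}$$

The first stage takes at most one element from each menu and nothing else. By (1), every such choice is independent. The second stage is unchanged. For example, the vertices of a graph may be ordered, each being allowed to take one first-stage edge towards an earlier vertex. All menus are known in advance.

### 1.1 Related work

Kong and Schaefer [7] obtained the ratio $1/2$ for two-stage matching. Escoffier, Gourvès, Monnot and Spanjaard [1] obtained $r/(2r-1)$ whenever partial solutions can be completed optimally in polynomial time. They proved that 2-Stage max ST is **APX**-complete. They left open both the gap between these results and the case of a fixed number of scenarios.

The closest work is that of Zhou, Gu, Du and Sun [11] on general matroids. They solve the case $r=2$ exactly, exclude a PTAS for $r=3$ even in graphs, and obtain the ratio $r/(2r-2)$. They also prove that ratios above $4/5$ are **NP**-hard for binary matroids when $r$ is part of the input. They leave the best universal constant open.

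Pollner, Saberi and Wikum [9] study two-stage bipartite matching in which each vertex of a first batch chooses one edge. By scaling down a fractional solution before rounding it, they obtain the ratio $2\sqrt2-2$, which equals the integrality gap. Our algorithm also uses scaling, with a different analysis.

Our reductions use several known tools: the symmetric label cover instances of Feige, Halldórsson, Kortsarz and Srinivasan [3], composition with an expander as in Moshkovitz [8], and the leftover hash argument [6]. Lemma 3 adapts Feige's partition systems [2] in the manner of [3].

### 1.2 Contribution and organization of the article

Section 2 collects two preliminary facts. In Section 3.1 we prove that ratios above $\gamma$ are **NP**-hard for binary matroids, in both versions of the problem. The main construction hides conflicts between menus. A first stage that uses a fraction $t$ of the menus then loses about a fraction $t^2$ of the second-stage reward, unless it encodes a solution of a label cover instance. In Section 3.2 a recursive construction gives the bound $e/(e+1)$ for spanning trees.

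Section 4 proves a converse for sequential menus in an arbitrary matroid. Independent rounding retains a fraction $t$ of the fractional first-stage reward and a fraction $1-t^2$ of the fractional second-stage reward. Since $\gamma=1-\gamma^2$, the threshold of the sequential version is exactly $\gamma$. We do not obtain a matching algorithm for the version without menus.

## 2 Preliminary remarks

Let $\mathrm{rk}$ be the rank function of $M$, and put $\mathrm{rk}(S\mid F)=\mathrm{rk}(S\cup F)-\mathrm{rk}(F)$. This quantity is nonincreasing in $F$ and subadditive in $S$. Expectations over finite sets are uniform unless stated otherwise.

*Claim 1. The optimal second-stage reward in scenario $s$ is $\int_0^\infty \mathrm{rk}(S_\omega\mid F)\,d\omega$, where $S_\omega=\{e:w_s(e)>\omega\}$.*

This is the value of the greedy algorithm in $M/F$.

A *label cover instance* consists of a simple biregular bipartite graph with sides $U,V$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for every edge. A labeling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$.

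*Claim 2 ([3,10]). For every $\eta>0$, it is **NP**-hard to distinguish between the following cases.*

- *(Yes) There are $|\Sigma|$ labelings, each satisfying all edges, such that every pair in $U\times\Sigma$ is used by exactly one of them.*
- *(No) No labeling satisfies more than a fraction $\eta$ of the edges.*

*The degrees and alphabet sizes depend only on $\eta$. All sets $\pi_{uv}^{-1}(b)$ have the same size, and $|U|,|\Sigma|\ge1/\eta$.*

We recall how these instances arise. It is **NP**-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring violates a fixed positive fraction of the edges [3]. Let $U$ be the $j$-tuples of edges and $V$ the $j$-tuples of vertices, with coordinatewise incidence. A label of $u$ properly colors each of its $j$ edges, and a label of $v$ colors its $j$ vertices. For large $j$, the No case follows from parallel repetition [10]. In the Yes case, permuting the three colors independently in each coordinate gives the required $6^j$ labelings.

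## 3 Computational complexity

### 3.1 The case of binary matroids

A *conflict system* consists of a set $\Theta$ of types, a set $\Gamma$ of labels and, for each type $\theta$, maps $\tau_{\theta,1},\dots,\tau_{\theta,D}:\Gamma\to\Theta$, called *tests*. Informally, in test $d$, choosing label $a$ at type $\theta$ conflicts with using type $\tau_{\theta,d}(a)$ at all.

**Lemma 1** *For every $\varepsilon>0$, it is **NP**-hard to distinguish between conflict systems of the following two kinds.*

*(Yes) There are labels $a(\theta)$ and a set $\Theta_0$ with $|\Theta_0|\le\varepsilon|\Theta|$ such that $\tau_{\theta,d}(a(\theta))\in\Theta_0$ for all $\theta,d$.*

*(No) For every $h:\Theta\to[0,1]$ and every $f:\Theta\times\Gamma\to[0,1]$ with $\sum_a f(\theta,a)\le1$ for all $\theta$,*

$$\mathbb E_{\theta,d}\sum_a f(\theta,a)\,h(\tau_{\theta,d}(a))\ \ge\ \bar f\,\bar h-\varepsilon, \tag{2}$$

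*where $\bar f=\mathbb E_\theta\sum_a f(\theta,a)$ and $\bar h=\mathbb E_\theta h(\theta)$.*

*Moreover, $|\Gamma|$, $D$, and the number of tests having any given type in their image are bounded in terms of $\varepsilon$.*

**PROOF.** Let $q=\lceil1/\varepsilon\rceil$, and take an instance of Claim 2 with $\eta=\varepsilon^2/(4q)$. Build on $U$ a regular multigraph of constant degree $d_0$ whose nontrivial normalized eigenvalues are at most $\varepsilon/2$ in absolute value. This takes polynomial time [5].

A *path* $P$ is an arc $uu'$ of this expander followed by a label cover edge $u'v$. It starts at $u$ and ends at $v$. Let $\Gamma=\Sigma^{d_0}$, and view $a\in\Gamma$ as assigning a label to each arc leaving $u$. Let $\pi_P(a)$ be the image under $\pi_{u'v}$ of the label of the arc $uu'$. The system is defined as follows.

- A type is a triple $(P,H,i)$, where $P$ is a path, $H:\Sigma'\to[q]$ is any map, and $i\in[q]$. Its start is the start of $P$.
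- A type with start $u$ has one test for each triple $(P_1,P_2,H')$, where $P_1$ starts at $u$, $P_2$ has the same end as $P_1$, and $H':\Sigma'\to[q]$. This test maps $a$ to $(P_2,H',H'(\pi_{P_1}(a)))$.

The stated bounds hold because all degrees and alphabets are bounded.

In the Yes case, fix a satisfying labeling $\lambda$. Let $a(\theta)$ assign $\lambda(u')$ to each arc $uu'$ leaving the start of $\theta$. Let $\Theta_0$ consist of the types $(P,H,i)$ with $i=H(\lambda(v))$, where $v$ is the end of $P$. This set has density $1/q$ and has the required property.

Consider the No case. Let $f_u(a)$ be the average of $f(\theta,a)$ over the types with start $u$. Let $h_v(H,i)$ be the average of $h(P,H,i)$ over the paths ending at $v$, and let $\bar h_v=\mathbb E_{H,i}h_v(H,i)$. For a random path $P$ ending at $v$, with start $u$, define

$$\mu_v(b)=\mathbb E_P\sum_{a:\pi_P(a)=b}f_u(a).$$

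The total mass $|\mu_v|$ is at most 1. The left side of (2) equals

$$\mathbb E_{v,H}\sum_{i}\mu_v(H^{-1}(i))\,h_v(H,i). \tag{3}$$

We claim that $\mathbb E_v\max_b\mu_v(b)\le\eta$. Give each $v$ a label maximizing $\mu_v$. To label $u'$, choose a random arc $uu'$, draw $a$ according to $f_u$ (arbitrarily with the remaining probability), and use the label that $a$ assigns to this arc. In expectation, this labeling satisfies a fraction at least $\mathbb E_v\max_b\mu_v(b)$ of the edges, which proves the claim.

The values of a random $H$ are independent and uniform. Hence

$$\mathbb E_H\sum_i\Big(\mu_v(H^{-1}(i))-\frac{|\mu_v|}{q}\Big)^2\le\sum_b\mu_v(b)^2\le\max_b\mu_v(b).$$

By the Cauchy–Schwarz inequality, (3) is at least $\mathbb E_v\big[|\mu_v|\bar h_v\big]-\sqrt{q\eta}$. The first term equals

$$\mathbb E_{uu'}\Big[\Big(\sum_a f_u(a)\Big)\,\mathbb E_{v\sim u'}\bar h_v\Big],$$

where $uu'$ is a random arc of the expander. The two factors take values in $[0,1]$ and have means $\bar f$ and $\bar h$. By the eigenvalue bound, the term is at least $\bar f\bar h-\varepsilon/2$. Since $\sqrt{q\eta}=\varepsilon/2$, inequality (2) follows. □

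It remains to express all the tests by linear dependencies in a single matroid. We make many copies of each type, indexed by *masks*. A scenario examines a batch of copies whose masks are small modifications of one random mask. Each modified mask is uniformly distributed, so a copy has no information about the test being applied. The common mask costs only a few dimensions for the whole batch.

**Theorem 2** *For every $\delta>0$ there is an integer $r$ such that 2-Stage max Base with at most $r$ scenarios is **NP**-hard to approximate within $\gamma+\delta$, for binary matroids given by a matrix. The same holds for the sequential version.*

**PROOF.** Fix a small $\varepsilon>0$ and a rational $A\in(0,2)$ close to $2\gamma$. Take a conflict system from Lemma 1, and put $m=|\Gamma|$ and $L=\lceil1/\varepsilon\rceil\ge2$.

*Levels.* We define disjoint index sets $I_1,\dots,I_L$, with $n_\ell=|I_\ell|$. Let $J_1=\emptyset$ and let $I_1$ be any set of size $n_1$. For $\ell\ge2$, let

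$$J_\ell=[D]\times\Gamma\times(I_1\cup\dots\cup I_{\ell-1}),$$

and let $I_\ell$ be a copy of the family of all subsets of $J_\ell$. These subsets are the masks. For $\ell\ge2$ we have $|J_\ell|\ge n_1$ and $n_\ell=2^{|J_\ell|}$. A sufficiently large constant $n_1$ therefore ensures that

$$m(1+|J_\ell|)\le\varepsilon n_\ell\qquad(1\le\ell\le L). \tag{4}$$

All these numbers are bounded in terms of $\varepsilon$.

*The matroid.* We work over $\mathbb F_2$, with one unit vector $e_{\theta,\varphi}$ for each type $\theta$ and each index $\varphi\in I_1\cup\dots\cup I_L$. Put $z(\theta,\varphi,a)=0$ if $\varphi\in I_1$. Otherwise put

$$z(\theta,\varphi,a)=\sum_{d,\kappa\,:\,(d,a,\kappa)\in\varphi}e_{\tau_{\theta,d}(a),\kappa}.$$

The menu $X_{\theta,\varphi}$ consists of the $m$ columns

$$v(\theta,\varphi,a)=e_{\theta,\varphi}+z(\theta,\varphi,a),\qquad a\in\Gamma.$$

The ground set contains all these columns and, as separate elements, all the unit vectors. Each $z(\theta,\varphi,a)$ involves only coordinates of earlier levels. Thus the menus, ordered by level, satisfy (1).

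Let $Z_{\theta,\ell}$ be the span of the vectors $z(\theta,\varphi,a)$ with $\varphi\in I_\ell$ and $a\in\Gamma$. Its dimension is at most $|J_\ell|$.

*Weights and scenarios.*

- In the first stage, each menu element of level $\ell$ has weight $A/(L|\Theta|n_\ell)$. The other elements have weight 0.
- To draw a scenario, choose uniformly a type $\theta$, a test $d$, a pair of levels $k<\ell$, and a mask $c\in I_\ell$. For $\kappa\in I_k$, let
$$c_\kappa=c\,\triangle\,(\{d\}\times\Gamma\times\{\kappa\}).$$
The $n_k$ distinct elements of $S=\{e_{\theta,c_\kappa}:\kappa\in I_k\}$ have weight $1/n_k$. The other elements have weight 0.

The instance has polynomial size. For every $a$ and $\kappa$, the definitions give

$$v(\theta,c_\kappa,a)=e_{\theta,c_\kappa}+z(\theta,c,a)+e_{\tau_{\theta,d}(a),\kappa}. \tag{5}$$

*The Yes case.* Let $F$ consist of all $v(\theta,\varphi,a(\theta))$ with $\theta\notin\Theta_0$. It respects the menus, and $w_0(F)\ge A(1-\varepsilon)$. Together with the unit vectors of the types in $\Theta_0$, it forms a unitriangular matrix. These unit vectors are therefore independent modulo the span of $F$.

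Consider a scenario. If $\theta\in\Theta_0$, then $\mathrm{rk}(S\mid F)=n_k$. Otherwise, by (5), the set $F\cup S$ and the single vector $z(\theta,c,a(\theta))$ together span $n_k$ unit vectors of the type $\tau_{\theta,d}(a(\theta))\in\Theta_0$. Hence $\mathrm{rk}(S\mid F)\ge n_k-1$. Since $1/n_k\le\varepsilon$, we obtain

$$opt\ge1+A-3\varepsilon. \tag{6}$$

*The No case.* Let $F$ be any independent set, not necessarily respecting the menus. Call a menu *used* if it meets $F$, and let $F'\subseteq F$ contain one element of each used menu. Let $t_\ell$ be the fraction of used menus at level $\ell$, and let $t=\frac1L\sum_\ell t_\ell$.

The menu elements of $F$ of type $\theta$ and level $\ell$ lie in the span of $Z_{\theta,\ell}$ and the unit vectors of their menus. Their number thus exceeds the number of these menus by at most $|J_\ell|\le\varepsilon n_\ell$. Consequently

$$w_0(F)\le A(t+\varepsilon). \tag{7}$$

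Fix a scenario. Call $\kappa\in I_k$ *conflicting* if, for some $a$, the element $v(\theta,c_\kappa,a)$ belongs to $F'$ and the menu $X_{\tau_{\theta,d}(a),\kappa}$ is used. Let $C$ be the span of the vectors $z(\theta,c,a)$ and the spaces $Z_{\tau_{\theta,d}(a),k}$, over all $a\in\Gamma$. By (4), $\dim C\le\varepsilon n_k$.

If $\kappa$ is conflicting, then by (5) the sum of the two corresponding elements of $F'$ lies in $e_{\theta,c_\kappa}+C$. It follows that

$$\mathrm{rk}(S\mid F)\le\mathrm{rk}(S\mid F')\le n_k-|\{\kappa\text{ conflicting}\}|+\varepsilon n_k. \tag{8}$$

Now fix only $k<\ell$. Let $f(\theta,a)$ be the fraction of masks $\varphi\in I_\ell$ with $v(\theta,\varphi,a)\in F'$. Let $h(\theta)$ be the fraction of used menus among those of type $\theta$ and level $k$. Then $\bar f=t_\ell$ and $\bar h=t_k$.

For fixed $\theta,d,\kappa$, the mask $c_\kappa$ is uniform in $I_\ell$. The expected fraction of conflicting indices is therefore exactly the left side of (2), which is at least $t_kt_\ell-\varepsilon$. The average of $t_kt_\ell$ over the pairs $k<\ell$ is at least $t^2-1/L$. Combining this with (7) and (8) gives

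$$val(F)\le At+1-t^2+5\varepsilon\le1+\frac{A^2}{4}+5\varepsilon. \tag{9}$$

As $\varepsilon\to0$ and $A\to2\gamma$, the ratio of (9) to (6) tends to

$$\frac{1+\gamma^2}{1+2\gamma}=\gamma.$$

The solution used for (6) respects the menus, while (9) holds for all independent sets. The gap thus holds in both versions.

*The number of scenarios.* Let $R(\theta)$ consist of $\theta$ and all values of its tests. By the bounds of Lemma 1, the types can be greedily colored with a constant number $\chi$ of colors so that types of the same color have disjoint sets $R(\theta)$.

Draw a uniform color instead of a uniform type. Give weight $\chi/(|\Theta|n_k)$ to each element in the union of the sets $S$ of all types of that color, for the drawn $d,k,\ell,c$. The number of scenarios is now bounded in terms of $\varepsilon$.

Inequality (9) remains valid by subadditivity of $\mathrm{rk}(\cdot\mid F)$. In the Yes case, each type $\theta$ yielded $n_k$ unit vectors of a type in $R(\theta)\cap\Theta_0$, with the help of at most one extra vector. For types of the same color these unit vectors are distinct. The union therefore has rank at least $n_k-1$ per type over $F$, and (6) remains valid. □

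### 3.2 The case of the maximum spanning tree problem

The masks above rely on columns with many nonzero entries, so graphs require a different construction. We start from a hypergraph problem and amplify its gap recursively. Hyperedges are counted with multiplicity.

**Lemma 3** *For every $\varepsilon>0$ there is $k\ge1/\varepsilon$ such that, given a regular $k$-uniform hypergraph on a set $W$ with $|W|\ge k/\varepsilon$, it is **NP**-hard to distinguish between the following cases.*

*(Yes) $W$ has a $k$-coloring in which every hyperedge contains all $k$ colors.*

*(No) Every $X\subseteq W$ meets at most a fraction $1-e^{-\lambda}+\varepsilon(1+\lambda)$ of the hyperedges, where $\lambda=k|X|/|W|$.*

**PROOF.** We may assume $\varepsilon\le1$. Apply Claim 2 with $\eta=\varepsilon^2/4$, and put $W=U\times\Sigma$ and $k=|\Sigma|$. For each $v\in V$ and each choice of a neighbor $u_b$ of $v$ for every $b\in\Sigma'$, create the hyperedge

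$$\{(u_b,a): b\in\Sigma',\ \pi_{u_bv}(a)=b\}.$$

It has $k$ elements, and the hypergraph is regular. The pairs used by a satisfying labeling meet this hyperedge exactly once, namely for $b$ equal to the label of $v$. This proves the Yes case.

In the No case, let $X_u=\{a:(u,a)\in X\}$ and $\lambda_v=\mathbb E_{u\sim v}|X_u|$, so that $\mathbb E_v\lambda_v=\lambda$. Put

$$\rho_{v,b}=\Pr_{u\sim v}[b\in\pi_{uv}(X_u)],\qquad \rho_v=\max_b\rho_{v,b}.$$

Then $\sum_b\rho_{v,b}\le\lambda_v$. A random hyperedge created from $v$ misses $X$ with probability

$$\prod_b(1-\rho_{v,b})\ge e^{-\lambda_v}-2\rho_v.$$

This inequality is trivial if $\rho_v>1/2$. Otherwise it holds because the product is at least $e^{-\lambda_v(1+2\rho_v)}\ge e^{-\lambda_v}(1-2\lambda_v\rho_v)$.

Give each $v$ a label attaining $\rho_v$, and each $u$ a random element of $X_u$ if this set is nonempty. At most a fraction $\lambda\sqrt\eta$ of the vertices $u$ have $|X_u|>1/\sqrt\eta$. In expectation, the labeling thus satisfies a fraction at least $\sqrt\eta\,(\mathbb E_v\rho_v-\lambda\sqrt\eta)$ of the edges. Hence $\mathbb E_v\rho_v\le\sqrt\eta(1+\lambda)$. The result follows from $\mathbb E_v e^{-\lambda_v}\ge e^{-\lambda}$. □

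**Theorem 4** *For every $\delta>0$, 2-Stage max ST is **NP**-hard to approximate within $e/(e+1)+\delta$, when the number of scenarios is part of the input.*

**PROOF.** Take a hypergraph from Lemma 3 with $K$ hyperedges, and fix a large constant $L$. Put $\alpha=1-2/e$ and $A_\ell=(1-1/e)\alpha^{L-\ell}$. We build a graph along the complete $K$-ary tree of depth $L$. Each node of this tree has $k$ vertices of the graph as its *terminals*.

- The terminals of the root are $k$ new vertices.
- Each node $\nu$ of depth $\ell-1<L$ receives a new copy $W_\nu$ of $W$. Every vertex of $W_\nu$ is joined to every terminal of $\nu$ by an *upward edge*, of first-stage weight $A_\ell/(|W|K^{\ell-1})$.
- The children of $\nu$ correspond to the hyperedges. The terminals of a child are the vertices of its hyperedge in $W_\nu$.
- Each node of depth $L$ defines a scenario of probability $K^{-L}$. We add a path through its terminals, whose edges have weight $1/k$ in that scenario.

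All other weights are 0. The graph is connected and has polynomial size. The constants $A_\ell$ may be replaced by arbitrarily close rationals.

In the Yes case, join each vertex of color $j$ in $W_\nu$ to the $j$-th terminal of $\nu$. This gives a forest. By induction on the depth, the terminals of every node lie in $k$ different components. Hence

$$opt\ge\sum_\ell A_\ell+\frac{k-1}{k}\ge\frac{e-1}{2}(1-\alpha^L)+1-\varepsilon. \tag{10}$$

In the No case, let $F$ be any forest. Obtain $F'\subseteq F$ by keeping one upward edge for each vertex that has one. Since $F$ is acyclic, at most $k-1$ upward edges are discarded in each copy of $W$. As $\sum_\ell A_\ell<1$, this loses at most $\varepsilon$ in first-stage weight. It does not decrease any second-stage reward.

For a node $\nu$, let $k\beta_\nu$ be the number of components of $F'$ that meet its terminals. If $\nu$ has children, let $t_\nu$ be the fraction of vertices of $W_\nu$ with an upward edge in $F'$. For each of these components $C$, let $X_C$ consist of the vertices of $W_\nu$ whose upward edge enters $C$, and put $\lambda_C=k|X_C|/|W|$. Then $\sum_C\lambda_C=kt_\nu$.

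The number of components meeting a hyperedge is at most the number of its vertices without an upward edge, plus the number of sets $X_C$ that it meets. We apply regularity, Lemma 3, and the tangent inequality $1-e^{-\lambda}\le\alpha+\lambda/e$. The average of $\beta$ over the children of $\nu$ is then at most

$$1-t_\nu+\frac1k\sum_C\Big(\alpha+\frac{\lambda_C}{e}+\varepsilon(1+\lambda_C)\Big)\le1-\Big(1-\frac1e\Big)t_\nu+\alpha\beta_\nu+2\varepsilon.$$

Let $\beta_\ell$ be the average of $\beta_\nu$ at depth $\ell$, and $t_\ell$ the average of $t_\nu$ at depth $\ell-1$. We have $\beta_0=1$ and

$$\beta_\ell+(1-1/e)t_\ell\le1+2\varepsilon+\alpha\beta_{\ell-1}.$$

Multiplying by $\alpha^{L-\ell}$ and summing over $\ell$ gives

$$val(F)\le\varepsilon+\beta_L+\sum_\ell A_\ell t_\ell\le\varepsilon+\frac{1+2\varepsilon}{1-\alpha}=\varepsilon+(1+2\varepsilon)\frac e2. \tag{11}$$

The ratio of (11) to (10) tends to $e/(e+1)$ as $\varepsilon\to0$ and $L\to\infty$. □

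## 4 Approximation algorithm

We now consider the sequential version in an arbitrary matroid, given by an independence oracle. Let $P(M)$ be the convex hull of the independent sets. The natural relaxation is

$$\max\Big\{w_0\cdot x+\sum_s p_s\,w_s\cdot y^s\ :\ x\ge0,\ y^s\ge0,\ x+y^s\in P(M)\text{ for all }s\Big\}. \tag{12}$$

In the sequential version, we also require that $x$ be supported on the menus and that $x(X_i)\le1$ for all $i$. Both programs can be solved in polynomial time by the ellipsoid method [4].

Algorithm `MenuApx` is as follows.

1. Compute an optimal solution $(x,y^1,\dots,y^r)$ of the sequential relaxation.
2. Independently for each menu, select its element $e$ with probability $\gamma x_e$, and select nothing with the remaining probability. Let $F$ be the resulting set.
3. Complete $F$ optimally in each scenario.

For a matroid $N$, a set $F$ and a vector $x\ge0$, define the *nullity* and the *excess* by

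$$\mathrm{nul}_N(F)=|F|-\mathrm{rk}_N(F),\qquad \mathrm{ex}_N(x)=\max_{B\subseteq E}\big(x(B)-\mathrm{rk}_N(B)\big).$$

Both are nonnegative. We keep contracted elements as loops, so all contractions have ground set $E$.

**Lemma 5** *Let $X_1,\dots,X_n$ satisfy (1) in $M$, and let $x\ge0$ be supported on these menus, with $x(X_i)\le1$ for all $i$. Let $t\in[0,1]$, and let $F$ be drawn as in step 2 with probabilities $tx_e$. Then for every $S\subseteq E$,*

$$\mathbb E\,\mathrm{nul}_{M/S}(F)\le t^2\,\mathrm{rk}_M(S)+t(1-t)\,\mathrm{ex}_{M/S}(x).$$

**PROOF.** We use induction on the number of menus, for all matroids and all sets $S$ at once. Put $N=M/S$ and $X_{<i}=X_1\cup\dots\cup X_{i-1}$.

Call $X_i$ *exposed* if one of its elements $e$ is spanned in $M$ by $S\cup X_{<i}$. By (1), $e$ is not spanned by $X_{<i}$. Hence

$$\mathrm{rk}_M(S\mid X_{<i}\cup X_i)\le\mathrm{rk}_M(S\mid X_{<i}\cup\{e\})=\mathrm{rk}_M(S\mid X_{<i})-1.$$

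There are therefore at most $\mathrm{rk}_M(S)$ exposed menus. The other menus satisfy (1) in $N$. If no menu is exposed, then $F$ is independent in $N$ and we are done. This includes the case $n=0$.

Otherwise, write $F=F_1\cup F_2$ and $x=x_1+x_2$, where the index 1 refers to the exposed menus and the index 2 to the others. The random sets $F_1$ and $F_2$ are stochastically independent. Condition on $F_1$, and apply the induction hypothesis to the matroid $N$, the unexposed menus, and the set $F_1$ in place of $S$:

$$\mathbb E\big[\mathrm{nul}_{N/F_1}(F_2)\mid F_1\big]\le t^2\,\mathrm{rk}_N(F_1)+t(1-t)\,\mathrm{ex}_{N/F_1}(x_2). \tag{13}$$

Let $C$ be the closure of $F_1$ in $N$. For every $B\subseteq E$,

$$x_2(B)\le x(B\cup C)-x_1(C),\qquad \mathrm{rk}_{N/F_1}(B)=\mathrm{rk}_N(B\cup C)-\mathrm{rk}_N(F_1).$$

Consequently

$$\mathrm{ex}_{N/F_1}(x_2)\le\mathrm{ex}_N(x)+\mathrm{rk}_N(F_1)-x_1(C). \tag{14}$$

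We have $\mathrm{nul}_N(F)=\mathrm{nul}_N(F_1)+\mathrm{nul}_{N/F_1}(F_2)$. Substituting (13) and (14), and using $\mathrm{rk}_N(F_1)=|F_1|-\mathrm{nul}_N(F_1)$, we get

$$\mathbb E\,\mathrm{nul}_N(F)\le t\,\mathbb E|F_1|+(1-t)\,\mathbb E\big[\mathrm{nul}_N(F_1)-t\,x_1(C)\big]+t(1-t)\,\mathrm{ex}_N(x). \tag{15}$$

The bound on the number of exposed menus gives $\mathbb E|F_1|\le t\,\mathrm{rk}_M(S)$.

It remains to show that the middle term of (15) is nonpositive. Reveal the exposed menus in order, and let $C_i\subseteq C$ be the closure in $N$ of $F_1\cap X_{<i}$. The nullity increases at $X_i$ exactly when an element of $C_i$ is selected. Therefore

$$\mathbb E\,\mathrm{nul}_N(F_1)=\sum_{X_i\text{ exposed}}t\,\mathbb E\,x(X_i\cap C_i)\le t\,\mathbb E\,x_1(C).$$

This completes the induction. □

**Theorem 6** *For the sequential version in any matroid, `MenuApx` runs in polynomial time and returns a solution of expected value at least $\gamma\cdot opt$.*

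**PROOF.** We analyze step 2 with an arbitrary rate $t$. The expected first-stage reward is $t\,w_0\cdot x$.

Fix a scenario $s$ and a set $S$. Since $x+y^s\in P(M)$, every $B\subseteq E$ satisfies

$$x(B)+y^s(S)\le\mathrm{rk}(B\cup S)=\mathrm{rk}(S)+\mathrm{rk}_{M/S}(B).$$

Thus $\mathrm{ex}_{M/S}(x)\le\mathrm{rk}(S)-y^s(S)$. As $F$ is independent in $M$, we also have $\mathrm{rk}(S\mid F)=\mathrm{rk}(S)-\mathrm{nul}_{M/S}(F)$. Lemma 5 now gives

$$\mathbb E\,\mathrm{rk}(S\mid F)\ge(1-t)\,\mathrm{rk}(S)+t(1-t)\,y^s(S)\ge(1-t^2)\,y^s(S).$$

Integrate this inequality over the sets $S_\omega$ of Claim 1. The expected reward in scenario $s$ is then at least $(1-t^2)\,w_s\cdot y^s$. For $t=\gamma$, both stages retain a fraction $\gamma$ of their fractional reward. The value of the relaxation is at least $opt$, so the result follows. □

Theorems 2 and 6 together determine the threshold.

**Corollary 7** *Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the best constant ratio achievable in expectation by a randomized polynomial-time algorithm for the sequential version is exactly $(\sqrt5-1)/2$. This holds both for general matroids and for binary matroids.*

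For spanning trees, the construction of Theorem 4 also limits what can be proved against the relaxation.

**Proposition 8** *There are instances of 2-Stage max ST in which $opt$ is at most $1/\sqrt2+o(1)$ times the value of (12).*

**PROOF.** Use the construction of Theorem 4 with $k=2$, taking the complete graph on $n$ vertices as the hypergraph. Give weight 1 to the single edge of each scenario. Put $\lambda=\sqrt2-1$ and $A_\ell=2\lambda\cdot\lambda^{2(L-\ell)}$. Since $1-\lambda^2=2\lambda$, we have $\sum_\ell A_\ell=1-\lambda^{2L}$.

Set $x=1/2$ on all upward edges, and $y^s=1$ on the edge of scenario $s$. To check feasibility, follow the branch leading to $s$. Attach the two terminals of each nonroot node on this branch to those of its parent by a random bijection. Let every other vertex of the sets $W_\nu$ choose a random upward edge. The resulting forest has marginals $x$ and always separates the endpoints of the scenario edge. Hence the value of (12) is at least $2-\lambda^{2L}$.

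Now take any forest $F$, and define $F'$ and $t_\ell$ as before. Passing to $F'$ loses at most $1/n$. Let $\sigma_\ell$ be the fraction of nodes of depth $\ell$ whose two terminals are separated in $F'$. If a set $X_C$ has density $\mu$, it contains both terminals of a random child with probability at least

$$\mu^2-\mu/n\ge2\lambda\mu-\lambda^2-\mu/n.$$

Summing over the one or two components at each node and averaging gives

$$\sigma_\ell+2\lambda t_\ell\le1+\lambda^2+1/n+\lambda^2\sigma_{\ell-1}.$$

Multiplying by $\lambda^{2(L-\ell)}$ and summing, we obtain

$$opt\le\frac{1+\lambda^2}{1-\lambda^2}+O(1/n)=\sqrt2+O(1/n).$$

Letting $n$ and $L$ grow proves the claim. □

## 5 Concluding remarks

The general guarantee $r/(2r-1)$ of [1] cannot be replaced by a constant above $(\sqrt5-1)/2$ unless **P**=**NP**, even when the underlying problem is to find a maximum weight base of a binary matroid. For sequential menus, this constant is attained by independent rounding.

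Two gaps remain. The first is whether $\gamma$ can be attained without menus. Lemma 5 uses (1) to identify, before any random choice, at most $\mathrm{rk}(S)$ menus that can create a dependency with $S$. We do not know a substitute for this step in general. The second is the exact threshold for spanning trees. By Proposition 8, reaching the bound $e/(e+1)$ of Theorem 4 would require a benchmark stronger than (12).
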